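\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,cite}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{condition}{\bf Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Energy-Efficient Job Assignment with SRPT Servers: The Order of the Performance Deviation in Saturated Server Farms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the energy efficiency of a heterogeneous server farm with finite buffers can approach its limit when the service discipline is chosen together with the job-assignment policy. Server numbers and Poisson arrival rates are proportional to a parameter $h$, and $B\ge2$ is the smallest buffer size. We assume that blocking persists for all job types, that no server lowers the efficiency by working, and that job sizes have a regular density and a finite moment of order above one. Our key result is a pair of bounds on the deviation from the limit that agree up to a constant multiple of $h$. The upper bound is achieved by the priority policy of Fu and Moran, with ties broken by server label, when servers use the Shortest-Remaining-Processing-Time (SRPT) discipline. The lower bound holds for every non-anticipating way of assigning, rejecting and scheduling jobs, even with known sizes. For exponential job sizes the deviation is $\exp(-\Theta(h^{B-1}))$, whereas the same priority policy with processor sharing has deviation at least of order $h^{-B}$. For Pareto job sizes the deviation is the reciprocal of a tower of $B-1$ exponentials with $\Theta(h)$ at the top. Both rates follow from one recursion, which applies the quantile function of the job sizes once for each additional buffer slot.
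\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{S}{ervers} draw a substantial part of their peak power even when they have nothing to do~\cite{barroso}. In a farm that is offered more work than it can carry, an idle moment therefore costs throughput while saving little energy. The operator has to keep the servers supplied, although each has room for only a few jobs.

Fu and Moran~\cite{fumoran} modeled a farm with heterogeneous servers, finite buffers and job-dependent sets of available servers. Their objective was the \emph{energy efficiency}, that is, throughput divided by power consumption. They proposed the policy \emph{Priorities accounting for Available Servers} (PAS). For processor sharing (PS) and exponential job sizes, they gave a concentration bound that is exponential in the scaling parameter $h$. The Shortest-Remaining-Processing-Time (SRPT) discipline appears only in their simulations, where it is slightly more efficient than PS.

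We ask how small the deviation from the limiting efficiency can be made when the discipline is also ours to choose. At first sight the discipline should hardly matter, because the speed and power of a server depend only on whether it is busy. In fact it determines the form of the convergence.

The primary contribution of this paper is an answer for saturated farms. Let $B\ge 2$ be the smallest buffer size and $\bar F$ the tail function of the job sizes. Put
\begin{equation}\label{eq:rec}
\begin{gathered}
q(y)\coloneqq\inf\{x\ge1:\bar F(x)\le e^{-y}\},\\
\Lambda_1(z)\coloneqq0,\qquad \Lambda_{b+1}(z)\coloneqq z\,q(\Lambda_b(z)).
\end{gathered}
\end{equation}
We prove that the deviation of PAS with SRPT servers is at most $e^{-\Lambda_B(ch)}$, and that every policy has deviation at least $e^{-\Lambda_B(Ch)}$, for constants $c,C>0$ and all large $h$. This requires persistent blocking, a regular job-size density, a moment of order above one, and servers that are all worth running (see Conditions~\ref{cond:sat}--\ref{cond:power}). In particular, with exponential job sizes each further buffer slot multiplies the exponent by order $h$. With Pareto job sizes each further slot adds one level to a tower of exponentials.

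There are two secondary contributions.
\begin{itemize}
\item The bounds hold for the idle probability of each individual server. They include the isolated $M/G/1/B$ SRPT queue with growing load, for which we know of no such result when $B\ge3$.
\item We express persistent blocking under PAS as positive recurrence of one Markov chain that does not depend on $h$. Our upper bound holds whenever this chain is positive recurrent, for arbitrary sets of available servers and with no further margin of overload.
\end{itemize}

Section~\ref{sec:related} reviews related work. Sections~\ref{sec:model}, \ref{sec:problem} and~\ref{sec:policy} set out the model, the optimization problem and the policy. Section~\ref{sec:deviation} states the bounds, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\section{Other Related Work}\label{sec:related}

PAS extends the policy of~\cite{fu2016} and derives from Whittle's relaxation of restless bandits~\cite{whittle,weber}. It was generalized to multiple power modes in~\cite{fu2021}. For restless bandits with finitely many states, Gast, Gaujal and Yan~\cite{gast} proved an exponentially small optimality gap under attractor and non-singularity assumptions, and Hong \emph{et al.}~\cite{hong} removed the global attractor assumption by changing the policy. These theorems do not cover SRPT servers, whose states are unbounded real vectors. That unboundedness is the source of the faster rates found here.

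Jonckheere and Prabhu~\cite{jp} analyzed the blocking probability of many identical finite-buffer PS servers under insensitive load balancing, below, at and above critical load. Their analysis rests on an explicit stationary distribution, which we do not have for our system.

Schrage~\cite{schrage} proved that SRPT minimizes the number of jobs at a single server. Its tendency to concentrate work in a few large jobs is well known, and it makes heavy-traffic behavior with an infinite buffer depend on the job-size tail~\cite{lwz,puha,bbp}. Dong and Ibrahim~\cite{dong} studied an overloaded central SRPT queue with impatient customers. Queues that serve the shorter of the arriving job and the job in service can have insensitive queue lengths~\cite{pechinkin,ivnitskii}. The absence of $\bar F$ from $\Lambda_2$ reflects this known phenomenon.

We borrow two further ideas. Describing free capacity by a fast Markov chain goes back to Hunt and Kurtz~\cite{hunt}, and turning a drift condition into exponential bounds is as in Hajek~\cite{hajek}. To the best of our knowledge, the recursion~\eqref{eq:rec} and the resulting rates for $B\ge3$ are new.

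\section{Model}\label{sec:model}

We use the model of~\cite{fumoran}. There are server groups $k\in\cK=\{1,\dots,K\}$ and job types $j=1,\dots,J$. For a positive integer $h$, group $k$ has $R_k^0h$ servers, and jobs of type $j$ arrive in an independent Poisson stream of rate $\lambda_j^0h>0$. Type $j$ can use only the groups in a non-empty set $\cK_j$, and every group belongs to some $\cK_j$. Write $\cS$ for the set of servers and $k(s)$ for the group of server~$s$.

Job sizes are independent copies of a positive random variable $W$ with $\E W=1$, and $\bar F(x)=\Pb\{W>x\}$.

A server of group $k$ holds at most $B_k\ge2$ jobs, including those in service, and $B\coloneqq\min_kB_k$. While it holds a job, it works at total speed $\mu_k$ and consumes power $\varepsilon_k$. Otherwise it is idle and consumes $\varepsilon_k^0$, where $0\le\varepsilon_k^0<\varepsilon_k$. An admitted job stays on its server until completed, and a job that is not admitted is lost. The farm starts empty.

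Throughout, $c$ and $C$ denote positive constants that do not depend on $h$. They may change from one statement to the next.

\section{Stochastic Optimization Problem}\label{sec:problem}

A \emph{policy} $\phi$ assigns or rejects each arriving job and divides the speed of each busy server among its jobs. It may be randomized and may use the whole past, including the sizes of all jobs that have arrived. It has no information about future arrivals. This class is wider than that of~\cite{fumoran}, where the discipline is fixed and voluntary rejection is forbidden.

Let $N_s(t)$ be the number of jobs on server $s$, and let
\[
\pi_s^\phi\coloneqq\lim_{T\to\infty}\frac1T\int_0^T\Pb\{N_s(t)=0\}\,dt
\]
be its idle probability. We write limits for convenience; our bounds hold for both the lower and the upper limit. Throughput and power consumption are
\begin{align*}
\mathcal L^\phi&=\sum_{s\in\cS}\mu_{k(s)}(1-\pi_s^\phi),\\
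\mathcal E^\phi&=\sum_{s\in\cS}\bigl(\varepsilon_{k(s)}(1-\pi_s^\phi)+\varepsilon^0_{k(s)}\pi_s^\phi\bigr),
\end{align*}
and the aim is to maximize $\mathcal L^\phi/\mathcal E^\phi$. A farm with no idleness would have efficiency
\[
e_\infty\coloneqq\frac{\sum_kR_k^0\mu_k}{\sum_kR_k^0\varepsilon_k}.
\]
With $d_k\coloneqq\mu_k-e_\infty(\varepsilon_k-\varepsilon_k^0)$, the \emph{normalized performance deviation} is
\begin{equation}\label{eq:dev}
\Delta^\phi\coloneqq\frac{e_\infty-\mathcal L^\phi/\mathcal E^\phi}{e_\infty}
=\frac{1}{e_\infty\mathcal E^\phi}\sum_{s\in\cS}d_{k(s)}\pi_s^\phi .
\end{equation}

\section{Priority-Style Policy}\label{sec:policy}

Number the groups in non-increasing order of $\mu_k/(\varepsilon_k-\varepsilon_k^0)$, and label the servers $1,\dots,|\cS|$ group by group. PAS sends a job to the lowest-labeled available server that is not full, and blocks it only if there is none. This is the default tie-breaking rule of~\cite{fumoran}.

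We write PAS-SRPT for PAS combined with preemptive SRPT on every server, ties within a server being broken by order of admission. The dispatcher still needs to know only which servers are full. Job sizes are used locally, and neither the arrival rates nor $\bar F$ need be known.

Here is an informal reading of~\eqref{eq:rec}. An SRPT server with $b+1$ slots works on its largest job only when its other $b$ slots are empty. If this happens for a fraction $e^{-L}$ of the time, the largest job shrinks so slowly that even rare arrivals can replace it. Its remaining size is then about $q(L)$. To become idle, the server must work off this reserve, and each unit of time without a refill costs a factor $e^{-\Theta(h)}$ in probability. The exponent for $b+1$ slots is thus of order $h\,q(L)$.

\section{Deviation Analysis}\label{sec:deviation}

\subsection{Saturation}

For $\bm v\in\mathbb Z_{\ge0}^K$, let $\Gamma_j\bm v$ be obtained by subtracting one from the first positive coordinate of $\bm v$ with index in $\cK_j$. If there is none, let $\Gamma_j\bm v=\bm v$. When $\bm v$ counts the vacant slots in each group, this is the effect of a type-$j$ arrival under PAS. Let $\bm Q$ be the irreducible Markov chain that jumps
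\[
\bm v\to\bm v+\bm e_k\text{ at rate }R_k^0\mu_k,\qquad
\bm v\to\Gamma_j\bm v\text{ at rate }\lambda_j^0,
\]
where $\bm e_k$ is the $k$th unit vector.

\begin{condition}\label{cond:sat}
The chain $\bm Q$ is positive recurrent.
\end{condition}

We then call the farm \emph{saturated}. It suffices that for every $k$ there is a type $j$ with $k\in\cK_j$ and
\[
\lambda_j^0>\sum_{k'\in\cK_j,\ k'\le k}R_{k'}^0\mu_{k'},
\]
because the sum of these coordinates is then dominated by a stable $M/M/1$ queue. For $J=1$, Condition~\ref{cond:sat} says exactly that the arrival rate exceeds the total capacity.

The heavy traffic condition of~\cite{fumoran} is phrased in terms of a relaxed problem. Condition~\ref{cond:sat} concerns blocking in the farm itself.

\begin{proposition}\label{prop:sat}
Condition~\ref{cond:sat} holds if and only if, under PAS with PS servers and exponential job sizes, the stationary blocking probabilities of all job types stay bounded away from zero as $h\to\infty$.
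\end{proposition}

Appendix~\ref{app:sat} contains the proof.

\subsection{Bounds on the Idle Probabilities}

Induction in~\eqref{eq:rec} shows that $\Lambda_b(z)$ is non-decreasing in $b$ and $z$, and that
\begin{equation}\label{eq:scale}
\Lambda_2(z)=z,\qquad \Lambda_b(az)\ge a\Lambda_b(z)\quad(a\ge1).
\end{equation}

\begin{proposition}\label{prop:lower}
Suppose that $\E W^{1+\xi}<\infty$ for some $\xi>0$. There is $C>0$ such that, for all large $h$, every policy $\phi$ and every $s\in\cS$,
\[
\pi_s^\phi\ge\exp\bigl(-\Lambda_{B_{k(s)}}(Ch)\bigr).
\]
\end{proposition}

The proof, in Appendix~\ref{app:lower}, builds a server with $b$ slots from one with $b+1$ slots by discarding the large jobs.

For the upper bound we need some regularity of the job sizes.

\begin{condition}\label{cond:size}
$W$ has a density $f$ such that $e^{\kappa x}f(x)$ is non-decreasing on $(0,\infty)$ for some $\kappa>0$. Moreover, $f$ is continuously differentiable for large $x$, and $-f'(x)/f(x)$ has a finite limit $\gamma\ge0$ as $x\to\infty$.
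\end{condition}

Exponential, Erlang, hyperexponential, lognormal and Pareto distributions satisfy Condition~\ref{cond:size}. It implies that $\bar F(x)>0$ for all $x$.

\begin{proposition}\label{prop:upper}
Under Conditions~\ref{cond:sat} and~\ref{cond:size}, there is $c>0$ such that, for all large $h$ and every $s\in\cS$,
\[
\pi_s^{\text{\rm PAS-SRPT}}\le\exp\bigl(-\Lambda_{B_{k(s)}}(ch)\bigr).
\]
\end{proposition}

The proof is in Appendix~\ref{app:upper}. Its main difficulty is that a server receives only the overflow of the servers before it. This stream is not Poisson, and interruptions of probability $e^{-\Theta(h)}$ cannot be discarded, since that probability can far exceed the bound we seek. We therefore prove estimates that hold conditionally on any past record of arrivals and departures, so that they can be multiplied over successive periods.

The first $k$ groups are unaffected by the others. Hence Proposition~\ref{prop:upper} applies to them whenever the first $k$ coordinates of $\bm Q$ form a positive recurrent chain. Server $1$ is an isolated $M/G/1/B_1$ SRPT queue with load proportional to $h$.

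\subsection{Bounds on the Performance Deviation}

\begin{condition}\label{cond:power}
For all $k\in\cK$, $\mu_k/(\varepsilon_k-\varepsilon_k^0)>e_\infty$.
\end{condition}

This says that all $d_k$ are positive, so that no policy exceeds the efficiency $e_\infty$. It holds for identical servers with positive idle power. More generally, with the $\mu_k$ and the differences $\varepsilon_k-\varepsilon_k^0$ fixed, it holds once the total idle power is large enough.

\begin{corollary}\label{cor:main}
Suppose that Conditions~\ref{cond:sat}--\ref{cond:power} hold and $\E W^{1+\xi}<\infty$ for some $\xi>0$. There are $c,C>0$ such that, for all large $h$,
\begin{equation}\label{eq:main}
e^{-\Lambda_B(Ch)}\le\inf_\phi\Delta^\phi\le\Delta^{\text{\rm PAS-SRPT}}\le e^{-\Lambda_B(ch)} .
\end{equation}
The first inequality does not need Conditions~\ref{cond:sat} and~\ref{cond:size}.
\end{corollary}

\begin{IEEEproof}
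We have $e_\infty\sum_kR_k^0\varepsilon_k^0=\sum_kR_k^0d_k>0$, so $\mathcal E^\phi$ lies between two positive multiples of $h$. By~\eqref{eq:dev}, $\Delta^\phi$ is within constant factors of $h^{-1}\sum_s\pi_s^\phi$. Apply Proposition~\ref{prop:upper} to all servers and Proposition~\ref{prop:lower} to a group with $B_k=B$. The constant factors are absorbed because $\Lambda_B(2z)\ge\Lambda_B(z)+z$, by~\eqref{eq:scale}.
\end{IEEEproof}

Thus $e_\infty$ is the asymptotically optimal efficiency. Whatever deviation any policy achieves at a large scale $h$, PAS-SRPT achieves at a fixed multiple of $h$.

\subsection{Examples}

Assume Conditions~\ref{cond:sat} and~\ref{cond:power}, and let $\Delta$ denote either of the two middle terms in~\eqref{eq:main}.

\subsubsection{Exponential Job Sizes}
Here $q(y)=\max\{1,y\}$, so $\Lambda_b(z)=z^{b-1}$ for $z\ge1$ and $b\ge2$. Hence
\[
\Delta=\exp\bigl(-\Theta(h^{B-1})\bigr).
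\]

For comparison, consider PAS with PS servers. Jobs reach a server of group $k$ at rate at most $\lambda=h\sum_j\lambda_j^0$, and they leave at rate $\mu_k$ when it is busy. The usual level-crossing comparison with an $M/M/1/B_k$ queue gives an idle probability of at least $1/\sum_{n=0}^{B_k}(\lambda/\mu_k)^n$. The deviation is therefore at least $ch^{-B}$. So the exponential estimate of~\cite[Proposition~2]{fumoran}, which concerns the probability that the empirical state lies a fixed distance from its limit, does not extend to the deviation~\eqref{eq:dev}. With SRPT the deviation is exponentially small for $B=2$ and super-exponentially small for $B\ge3$.

\subsubsection{Pareto Job Sizes}
Let $\bar F(x)=(x_0/x)^\alpha$ for $x\ge x_0$, with $\alpha>1$. This includes both Pareto distributions simulated in~\cite{fumoran}. For large $z$ and $b\ge2$,
\[
\ln\Lambda_{b+1}(z)=\Lambda_b(z)/\alpha+\ln(x_0z).
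\]
Consequently
\[
\underbrace{\ln\ln\cdots\ln}_{B-1\text{ times}}\,(1/\Delta)=\Theta(h).
\]
With three slots the deviation is already doubly exponentially small.

\subsubsection{Bounded Job Sizes}
Here $q$ is bounded, and the first inequality in~\eqref{eq:main} gives $\Delta\ge e^{-Ch}$ for every fixed $B$. Unbounded job sizes are thus necessary for super-exponential convergence.

\section{Conclusions}\label{sec:conclusions}

For saturated farms satisfying the assumptions of Corollary~\ref{cor:main}, we have determined the smallest achievable deviation up to a constant multiple of the scaling parameter. It is attained by a dispatcher that ignores job sizes and never rejects a job voluntarily, provided that the servers use SRPT. Large jobs act as a reserve of work, and heavier tails make this reserve larger.

The results concern long-run averages for large $h$, and we have not identified the constants. The objective also places no cost on the long waits of the jobs held in reserve. Unsaturated farms and state-dependent tie-breaking rules are not covered by the upper bound in~\eqref{eq:main}.

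\appendices

\section{Proof of Proposition~\ref{prop:sat}}\label{app:sat}

For all $\bm v$, $j$ and $k$,
\begin{equation}\label{eq:mono}
\Gamma_j(\bm v+\bm e_k)-\Gamma_j\bm v\in\{\bm0,\bm e_1,\dots,\bm e_K\}.
\end{equation}
Indeed, if $\Gamma_j$ acts in the same way on both vectors, the difference is $\bm e_k$. Otherwise $\Gamma_j(\bm v+\bm e_k)=\bm v$, and the difference is $\bm v-\Gamma_j\bm v$. In particular $\Gamma_j$ is monotone.

Let $V_k$ be the number of vacant slots in group $k$ of the PS farm. It increases at a rate between $\mu_k(R_k^0h-V_k)$ and $\mu_kR_k^0h$. By monotonicity there is a coupling with $\bm V(t)\le\bm Q(ht)$ for all $t$. If $\bm Q$ is positive recurrent, the stationary probability of $\bm V=\bm0$ is bounded away from zero, and so are all blocking probabilities.

Conversely, suppose that the blocking probabilities are at least $c$. Poisson arrivals see time averages, so $\Pb\{V_k=0\}\ge c$ in stationarity for every $k$. The first $k$ coordinates of $\bm Q$ form an irreducible chain $\bm Q^{[k]}$ with bounded rates. Assume that $\bm Q^{[k-1]}$ is positive recurrent, which is vacuous for $k=1$. By the coupling, the stationary laws of $(V_1,\dots,V_{k-1})$ are tight. Hence, along a subsequence of $h$, those of $(V_1,\dots,V_k)$ converge pointwise to a non-zero finite measure. Each balance equation has finitely many terms, so this measure satisfies the balance equations of $\bm Q^{[k]}$. Thus $\bm Q^{[k]}$ is positive recurrent, and induction on $k$ completes the proof.\hfill$\blacksquare$

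\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Fix a server and rescale time so that its speed is one. All jobs arriving at the farm form a Poisson stream of rate $\theta=h\sum_j\lambda_j^0/\mu_{k(s)}$, and we may assume $\theta\ge1$.

A \emph{$b$-system} is an initially empty server with $b$ slots that sees this stream. It admits and serves jobs in any non-anticipating way, possibly using side information, at total speed at most one. Its \emph{waste} is one minus its current speed. Let $\omega_b(T)$ be the infimum over $b$-systems of the expected average waste on $[0,T]$, and let $\omega_b=\liminf_{T\to\infty}\omega_b(T)$. It suffices to show that
\begin{equation}\label{eq:lowgoal}
\omega_b\ge\exp(-\Lambda_b(C_b\theta)),\qquad b\ge2,
\end{equation}
with $C_b$ independent of $\theta$.

\emph{Two slots.} Define $\psi(0)=0$ and
\[
\psi'(y)=\exp\Bigl(-\theta\int_0^y\bar F(x)\,dx\Bigr).
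\]
Let $y$ be the largest remaining size in a $2$-system, with $y=0$ when it is empty. While the system is full, $\psi(y)$ cannot increase. While it is not full and has waste $w$, the drift of $\psi(y)$ is at most
\[
-(1-w)\psi'(y)+\theta\int_y^\infty\psi'(x)\bar F(x)\,dx
=w\psi'(y)-e^{-\theta}.
\]
Let $\omega$ be the expected average waste on $[0,T]$, and $p$ the expected fraction of that time in which the system is not full. Since $\psi\ge0$ and $\psi'\le1$, we get $\omega\ge e^{-\theta}p$. The work done cannot exceed the work admitted, so $1-\omega\le\theta p$. Therefore $\omega\ge1/(1+\theta e^\theta)$. As $1+ze^z\le e^{2z}$ for $z\ge0$, this gives~\eqref{eq:lowgoal} with $C_2=2$.

\emph{Adding a slot.} Take a $(b+1)$-system with expected average waste $\omega$ on $[0,T]$. Fix $x\ge1$, and call a job \emph{large} if its original size exceeds $x$. Now let $p$ be the expected fraction of $[0,T]$ in which no large job is present.

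Build a second system that admits exactly those non-large jobs that the first admits while holding a large job, and serves them exactly as the first does. It never needs more than $b$ slots. The work it misses belongs to large jobs or to jobs that arrive when no large job is present. Hence
\begin{equation}\label{eq:mimic}
\omega_b(T)\le\omega+\theta\,\E[W;W>x]+\theta p .
\end{equation}

Let $v=(b+1)x+1$. If no large job is present at time $t$ and nothing arrives in $(t,t+v]$, the first system wastes at least one unit of work in that interval. Taking expectations and integrating over $t\in[0,T-v]$ gives $v\omega T\ge e^{-\theta v}(pT-v)$. Substitute this bound on $p$ into~\eqref{eq:mimic}, take the infimum over systems, and let $T\to\infty$:
\begin{equation}\label{eq:lowrec}
e^{2\theta v}\omega_{b+1}\ge\omega_b-\theta\,\E[W;W>x].
\end{equation}

Assume~\eqref{eq:lowgoal} for $b$, with $C_b\ge2$. Put $L=\Lambda_b(C_b\theta)\ge\theta$ and $x=q(AL)$, where $A\ge1$. By H\"older's inequality,
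\[
\theta\,\E[W;W>x]\le e^{L}\|W\|_{1+\xi}\,e^{-AL\xi/(1+\xi)}.
\]
This is at most $e^{-L}/2$ for a constant $A$ depending only on the law of $W$ and on $\xi$. Also $L\le C_b\theta x$, by~\eqref{eq:rec} and monotonicity. Thus~\eqref{eq:lowrec} yields
\[
-\ln\omega_{b+1}\le L+\ln2+2\theta v\le(C_b+2b+5)\,\theta\,q(AL).
\]
By~\eqref{eq:scale}, this proves~\eqref{eq:lowgoal} for $b+1$, with $C_{b+1}=AC_b+2b+5$.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

PAS ignores the size of an arriving job. We may therefore give each server its own independent sequence $W_1,W_2,\dots$, where $W_l$ is the size of the $l$th job it admits. We first study one server in isolation, then bound the time for which a server of the farm has a vacant slot, and finally use induction on the number of vacant slots.

\subsection{One Server with Given Offer Times}

Consider an initially empty SRPT server with the speed $\mu$ and buffer size $b$ of one of the groups. Let $\cO\subset(0,\infty)$ be a deterministic, locally finite set of \emph{offer times}, at each of which the server admits a job unless it is full. Let $N(t)$ be its number of jobs, and $y_m(t)$ its $m$th largest remaining size, taken as zero if $N(t)<m$. For $1\le i\le b$, put
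\[
D_i(u,t)\coloneqq\mu\int_u^t\ind\{N(v)\le b-i\}\,dv .
\]

\begin{lemma}\label{lem:store}
Let $1\le i<b$ and $m=b-i$. Then $y_m(t)+D_i(u,t)$ is non-decreasing in $t\ge u$. It exceeds $x$ once $m$ jobs of size greater than $x$ have been admitted after time $u$.
\end{lemma}

\begin{IEEEproof}
For $l\le m$, the quantity $y_l$ decreases only while $N=l$, and then at rate $\mu$. So $y_l+D_i$ is non-decreasing. Admitting a job of size $w$ makes $y_l$ at least the minimum of $w$ and the previous value of $y_{l-1}$, where $y_0=\infty$. By induction on $l$, we have $y_l+D_i>x$ after $l$ admissions of size greater than $x$.
\end{IEEEproof}

The \emph{record} of the server at time $t$ consists of the departure times, indices and sizes of the jobs that have left. Let $\cF_t$ be the $\sigma$-field it generates. The record determines $N(t)$ but hides the sizes of the jobs present. When $N(t)>0$, let $a(t)$ be the smallest remaining size. Put $\bar r=\kappa\max_k\mu_kB_k$.

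\begin{lemma}\label{lem:int}
(a) Departures have an $\cF_t$-intensity $r(t)\le\bar r$. For every $\delta>0$,
\begin{multline}\label{eq:local}
r(t)\le\bar r\,\ind\{N(t)<b\}\\
+\delta^{-1}e^{\bar r\delta}\,\Pb\{\text{a departure in }(t,t+\delta]\mid\cF_t\}.
\end{multline}
(b) Fix $v>0$. On $\{N(t)=b\}$, the probability $\Pb\{x\le a(t)\le x+v\mid\cF_t\}$ tends to zero as $x\to\infty$, uniformly in $t$, $\cO$ and the record.
\end{lemma}

\begin{IEEEproof}
Consider the event that the jobs that have left by time $t$ have index set $I^-$ and those present have index set $I^+\ne\emptyset$. Under SRPT the relative order of two jobs never changes. Hence a job of $I^+$ is never served while a job of $I^-$ is present. This has two consequences.

First, on this event the record is a function of $(W_l)_{l\in I^-}$. Given $\cF_t$, the vector $(W_l)_{l\in I^+}$ therefore has density proportional to $\prod_lf(w_l)$ on the set $U$ of vectors compatible with the event. The sizes of later jobs are unconstrained.

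Second, adding the same $y\ge0$ to all sizes in $I^+$ leaves the schedule on $[0,t]$ unchanged. This shift maps $U$ into itself and increases $a(t)$ by $y$. Since $f(w+y)\ge e^{-\kappa y}f(w)$, for every Borel set $E\subset(0,\infty)$,
\begin{equation}\label{eq:shift}
\Pb\{a(t)\in E+y\mid\cF_t\}\ge e^{-b\kappa y}\,\Pb\{a(t)\in E\mid\cF_t\}.
\end{equation}
Integrating over $y\in[0,1]$ shows that $a(t)$ has a conditional density $g_t$. By~\eqref{eq:shift} we can choose it so that $e^{b\kappa x}g_t(x)$ is non-decreasing. Then $g_t(x)\ge g_t(0+)e^{-b\kappa x}$, and so $g_t(0+)\le b\kappa$.

Between offers and departures, $a$ falls at rate $\mu$, and the only new information is that it has not reached zero. The intensity is thus $r(t)=\mu g_t(0+)$, or zero when the server is empty. Moreover,
\[
\Pb\{a(t)\le\mu\delta\mid\cF_t\}\ge\delta e^{-\bar r\delta}r(t).
\]
For a full server, $a(t)\le\mu\delta$ means a departure in $(t,t+\delta]$. This proves (a).

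For (b), suppose first that $\gamma>0$. The server was filled by its last admission, at a time $\sigma$ say. The size of that job is constrained only to exceed $y=\mu(t-\sigma)$, and $a(t)$ is at most that size minus $y$. Hence
\[
\Pb\{a(t)\ge x\mid\cF_t\}\le\sup_{y\ge0}\bar F(x+y)/\bar F(y).
\]
For some fixed $y_0$, the ratio is at most $e^{-\gamma x/2}$ when $y\ge y_0$, and at most $\bar F(x)/\bar F(y_0)$ otherwise. Both bounds tend to zero.

Now suppose that $\gamma=0$. If $a(t)\ge x$, all jobs present have size at least $x$. So for large $x$ and $E\subset[x,\infty)$, inequality~\eqref{eq:shift} holds with $\kappa$ replaced by $\kappa_x=\sup_{w\ge x}|f'(w)/f(w)|$. Summing it over the disjoint translates of $[x,x+v)$ bounds the probability in (b) by $1-e^{-b\kappa_xv}$, which tends to zero.
\end{IEEEproof}

Call $\cO$ \emph{$\tau$-dense} in an interval if every subinterval of the form $(v-\tau,v]$ contains an offer. The next lemma says that a server that has been promptly refilled for some time releases jobs at a mean rate close to $\mu$ or below, whatever its earlier record.

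\begin{lemma}\label{lem:renew}
For every $\eta>0$ there are $\ell,\tau>0$ with the following property. If $u\ge0$, $t\ge u+\ell$ and $\cO$ is $\tau$-dense in $[t-\ell,t+1]$, then $\E[r(t)\mid\cF_u]\le\mu+\eta$.
\end{lemma}

\begin{IEEEproof}
By the tower property we may take $u=t-\ell$. All probabilities are conditional on $\cF_u$.

By Lemma~\ref{lem:int}(a), a unit interval after $u$ contains on average at most $\bar r$ departures, and so at most $\bar r+b$ admissions. If the server is not full at a time $v\in[u+b\tau,t+1]$, there was a departure in $(v-b\tau,v]$. Hence, for such $v$,
\begin{equation}\label{eq:vac}
\begin{gathered}
\Pb\{N(v)<b\}\le\bar rb\tau,\\
\E D_1(u,t+1)\le\mu b\tau\bigl(1+\bar r(\ell+1)\bigr).
\end{gathered}
\end{equation}

Fix $\delta,\zeta\in(0,1)$ and choose constants in the following order.
\begin{itemize}
\item Choose $w\ge2$ with $(\bar r+b)\sum_{l\ge0}\bar F(\mu(w+l-1))\le\zeta$. Require also that, for all $y\ge w$, a renewal process with increments $W/\mu$ has on average at most $\mu(\delta+\zeta)+\zeta$ points in $(y-\zeta,y+\delta]$. This is possible because, by Blackwell's theorem for non-lattice increments~\cite[Ch.~XI]{feller}, that average tends to $\mu(\delta+\zeta)$.
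\item Choose an integer $n_1\ge\bar r(2w+1)/\zeta$, and $M$ with $n_1\bar F(M)\le\zeta$.
\item Choose $n_2$ so that, with probability at least $1-\zeta$, at least $b$ of $n_2$ independent sizes exceed $M+1$. Choose $w'$ with $\Pb\{\sum_{l\le n_2}(W_l/\mu+1)>w'\}\le\zeta$.
\item By Lemma~\ref{lem:int}(b), choose $\ell>2w+w'+1$ so that a server that is full at $u$ has $a(u)/\mu\in[\ell-2w-w'-1,\ell+1]$ with probability at most $\zeta$.
\item Choose $\tau$ so that $b\tau\le1$, $n_1\tau\le\zeta$, and both bounds in~\eqref{eq:vac} are at most $\zeta$.
\end{itemize}

Suppose that there is a departure in $(t,t+\delta]$. Note that the admission of a job of size $W$ is followed by another admission within time $W/\mu+\tau$, as long as this period ends by $t+1$. Outside events of total probability $7\zeta$, the following four statements hold.

1) There is an admission in $(u,t-2w-w']$. This is immediate if the server is not full at $u$. Otherwise its first departure occurs at $u+a(u)/\mu\le t+1$, and the choice of $\ell$ applies. The exceptional probability is at most $\zeta$.

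2) We have $y_{b-1}>M$ throughout $[t-2w,t+1]$. Indeed, outside probability $3\zeta$, the first $n_2$ admissions after $u$ occur by time $t-2w$, at least $b$ of them exceed $M+1$, and $D_1(u,t+1)\le1$. Then Lemma~\ref{lem:store} applies with $i=1$.

3) The first admission after $t-2w$ occurs at a time $\sigma\le t-w$. Otherwise, for some $l\ge0$, a job admitted after $u$ in $(t-2w-l-1,t-2w-l]$ has size greater than $\mu(w+l-1)$. The size of a job is independent of its admission time, so this has probability at most $\zeta$ by the choice of $w$.

4) There are at most $n_1$ departures in $(t-2w,t+1]$, and the first $n_1$ jobs admitted from time $\sigma$ on have size at most $M$. The exceptional probability is at most $2\zeta$.

Let $\mu S_l$ be the total size of the first $l$ jobs admitted from time $\sigma$ on. The renewal process $(S_l)$ is independent of $\sigma$. By 2) and 4), each of the first $n_1$ of these jobs, up to time $t+1$, fills the server and is served at once without interruption. The departure in $(t,t+\delta]$ therefore lies in $[\sigma+S_l,\sigma+S_l+n_1\tau]$ for some $l\le n_1$. So $S_l\in(t-\sigma-\zeta,t-\sigma+\delta]$, where $t-\sigma\ge w$.

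It follows that a departure in $(t,t+\delta]$ has probability at most $\mu\delta+(\mu+8)\zeta$. By~\eqref{eq:local} and~\eqref{eq:vac},
\[
\E r(t)\le\bar r\zeta+e^{\bar r\delta}\bigl(\mu+(\mu+8)\zeta/\delta\bigr).
\]
Take $\delta$ small, and then $\zeta$ small.
\end{IEEEproof}

\subsection{Vacancies in the Farm}

For $\bm\rho\in\prod_k[0,\bar rR_k^0]$, let $\mathcal A_{\bm\rho}$ be the generator obtained from that of $\bm Q$ by replacing each rate $R_k^0\mu_k$ with $\rho_k$.

\begin{lemma}\label{lem:lyap}
There are constants $\beta,c_0,C_0>0$ and a function $\Psi\ge1$, with $\Psi(\bm0)=1$ and $\Psi(\bm v+\bm e_k)\le3\Psi(\bm v)$, such that
\begin{equation}\label{eq:lyap}
\mathcal A_{\bm\rho}\Psi(\bm v)\le\bigl(-c_0+C_0\chi(\bm\rho)\bigr)\Psi(\bm v)+C_0\ind\{\bm v=\bm0\}.
\end{equation}
Here $\chi(\bm\rho)=1$ if $\rho_k>R_k^0\mu_k+\beta$ for some $k$, and $\chi(\bm\rho)=0$ otherwise.
\end{lemma}

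\begin{IEEEproof}
Let $g(\bm v)$ be the mean time for $\bm Q$ to reach $\bm0$ from $\bm v$, with $g(\bm0)=0$. By Condition~\ref{cond:sat}, $G=\max_kg(\bm e_k)$ is finite. Run copies of $\bm Q$ from $\bm v$ and $\bm v+\bm e_k$ with the same clocks. By~\eqref{eq:mono} their difference is always zero or a unit vector, so
\[
0\le g(\bm v+\bm e_k)-g(\bm v)\le G.
\]
The generator of $\bm Q$ maps $g$ to $-1$ away from $\bm0$. With $\beta=1/(2KG)$, we thus have $\mathcal A_{\bm\rho}g(\bm v)\le-1/2$ when $\bm v\ne\bm0$ and $\chi(\bm\rho)=0$.

Put $\Psi=e^{\vartheta g}$ with $0<\vartheta\le1/G$. The rates and the jumps of $g$ are bounded. Hence $\mathcal A_{\bm\rho}\Psi/\Psi\le-\vartheta/2+C\vartheta^2$ in the case just considered, and this ratio is bounded in all other cases. Take $\vartheta$ small.
\end{IEEEproof}

In the farm, let $\cO_s$ be the set of arrival times of jobs for which server $s$ is available and all available servers with smaller labels are full. Let $\cH_s$ be generated by all arrival times and types, past and future, and the size sequences of servers $1,\dots,s$. Then $\cO_s$ is $\cH_{s-1}$-measurable, and server $s$ behaves as the isolated server with offers $\cO_s$. Write $r_s(t)$ for the corresponding intensity.

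Let $\cG_t$ be generated by the arrival times and types up to $t$ and the records of all servers at $t$. Together these determine every $\cO_s\cap[0,t]$. Once the arrivals are fixed, compatibility with given records is therefore a separate constraint on the size sequence of each server. It follows that, given $\cG_t$, the future arrivals and the size sequences of the different servers are independent, and each sequence has the conditional law found in Lemma~\ref{lem:int}. In particular, $r_s$ is also the $\cG_t$-intensity of departures from $s$.

For $n\le|\cS|$, let $\bm V^n(t)$ count, by group, the vacant slots on servers $1,\dots,n$. A type-$j$ arrival maps $\bm V^n$ to $\Gamma_j\bm V^n$, and coordinate $k$ increases with intensity
\[
h\rho^n_k(t)\coloneqq\sum_{s\le n,\ k(s)=k}r_s(t).
\]
Put $\chi^n(t)=\chi(\bm\rho^n(t))$ and $X^n(u,t)=\int_u^t\chi^n(v)\,dv$. We omit the superscript when $n=|\cS|$. The drift of $\Psi(\bm V^n)$ is $h\mathcal A_{\bm\rho^n}\Psi(\bm V^n)$, and always $\Psi(\bm V^n)\le e^{Ch}$.

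\begin{lemma}\label{lem:reg}
There are $\ell_*,c_*>0$ such that, for all large $h$, all $u\ge0$ and all $t\ge u+\ell_*$,
\[
\Pb\{\chi(t)=1\mid\cG_u\}\le e^{-c_*h}.
\]
\end{lemma}

\begin{IEEEproof}
Choose $\eta>0$ with $\eta(R_k^0+1+\bar r)\le\beta$ for all $k$. Take $\ell$ and $\tau$ for which Lemma~\ref{lem:renew} holds in every group. Let $n(m)=\min\{|\cS|,m\lfloor\eta h\rfloor\}$. We show by induction on $m$ that there are $\ell_m,\kappa_m>0$ such that, for large $h$,
\begin{equation}\label{eq:batch}
\Pb\{\chi^{n(m)}(t)=1\mid\cG_u\}\le e^{-\kappa_mh},\qquad t\ge u+\ell_m .
\end{equation}
This is trivial for $m=0$, and $n(m)=|\cS|$ after a number of steps that is bounded in $h$. Assume~\eqref{eq:batch} and write $n=n(m)$.

\emph{The first $n$ servers receive dense offers.} Fix a type $j$ and a time $t_0\ge u+\ell_m$. For $t\ge t_0$, let $A(t)$ be the time since the last type-$j$ arrival in $(t_0,t]$ that found $\bm V^n=\bm0$, or $t-t_0$ if there is none. Put
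\[
H=2C_0/\lambda_j^0,\qquad Y=e^{chA}\bigl(\Psi(\bm V^n)+H\bigr).
\]
By~\eqref{eq:lyap}, the drift of $Y$ divided by $h$ is at most
\begin{align*}
&\bigl(c-c_0/(1+H)+C_0\chi^n\bigr)Y&&\text{if }\bm V^n\ne\bm0,\\
&\bigl(c-\lambda_j^0/2+C_0\chi^n\bigr)Y+\lambda_j^0(1+H)&&\text{if }\bm V^n=\bm0.
\end{align*}
For small $c$, both are at most $(-c+C_0\chi^n)Y+C$. Hence $Z(t)=Y(t)e^{-C_0hX^n(t_0,t)}$ satisfies
\[
\E[Z(t)\mid\cG_u]\le e^{Ch-ch(t-t_0)}+C .
\]
This is bounded in $h$ at $t=t_0+\ell'$, for a suitable constant $\ell'\ge\tau$.

If $A(t)\ge\tau/2$ at that time, then $Z(t)\ge e^{ch\tau/4}$ or $C_0X^n(t_0,t)\ge c\tau/4$. By Markov's inequality and~\eqref{eq:batch}, both events have exponentially small conditional probability. Otherwise a type-$j$ arrival in $(t-\tau/2,t]$ found $\bm V^n=\bm0$, and it was an offer to every server $s\le n$ available for type $j$.

Now let $\ell_{m+1}=\ell_m+\ell'+\ell$ and $t\ge u+\ell_{m+1}$. Take a union bound over the types and over a grid of mesh $\tau/2$. Outside conditional probability $e^{-ch}$, every $\cO_s$ with $s\le n$ is $\tau$-dense in $[t-\ell,t+1]$.

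\emph{Further servers can be added.} Put
\[
\hat r_s=\E[r_s(t)\mid\cG_u\vee\cH_{s-1}].
\]
By the conditional independence above and Lemma~\ref{lem:renew}, $\hat r_s\le\mu_{k(s)}+\eta$ whenever $\cO_s$ is $\tau$-dense in $[t-\ell,t+1]$. The differences $r_s(t)-\hat r_s$ are martingale differences in $s$, for the filtration $\cG_u\vee\cH_s$, and are bounded by $\bar r$. By the Azuma--Hoeffding inequality, their sum over the servers $s\le n$ of group $k$ exceeds $\eta h$ with conditional probability at most $\exp(-\eta^2h/(2\bar r^2R_k^0))$.

Servers $n+1,\dots,n(m+1)$ have total intensity at most $\bar r\eta h$. So, outside exponentially small conditional probability, for every $k$,
\[
\rho_k^{n(m+1)}(t)\le R_k^0(\mu_k+\eta)+\eta+\bar r\eta\le R_k^0\mu_k+\beta .
\]
This is~\eqref{eq:batch} for $m+1$.
\end{IEEEproof}

We shall twice use the following bound. Let $t_0<t_1<\dots<t_n$, and let $Z_l\ge0$ be $\cG_{t_l}$-measurable. Suppose that $\E[e^{2Z_1}\mid\cG_{t_0}]\le a_1$ and $\E[e^{2Z_l}\mid\cG_{t_{l-2}}]\le a_2$ for $l\ge2$, where $a_1,a_2\ge1$. Then
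\begin{equation}\label{eq:blocks}
\E\bigl[e^{Z_1+\dots+Z_n}\mid\cG_{t_0}\bigr]\le a_1a_2^{\,n}.
\end{equation}
To see this, separate odd and even indices by the Cauchy--Schwarz inequality and condition successively.

From now on fix a server $s$, with speed $\mu$ and buffer size $b$, and let $N$, $y_m$ and $D_i$ refer to it. All constants are uniform in $s$ and $u$.

\begin{lemma}\label{lem:base}
There are $c,C>0$ such that, for all large $h$ and all $u\ge0$,
\[
\E\bigl[e^{chD_1(u,u+h)}\mid\cG_u\bigr]\le e^{Ch}.
\]
\end{lemma}

\begin{IEEEproof}
Let $H=3\bar r/c_0$ and $h\ge H$, and define
\[
Y=\begin{cases}\Psi(\bm V),&N<b,\\ 1+(H/h)(\Psi(\bm V)-1),&N=b.\end{cases}
\]
Then $1\le Y\le\Psi$ and $H\Psi\le hY$. When $N<b$, the drift of $Y$ is at most that of $\Psi$. Since $\bm V\ne\bm0$, it is at most $h(-c_0+C_0\chi)Y$. When $N=b$, a departure from $s$ changes the formula for $Y$, which adds at most $3\bar r\Psi$ to the drift. The drift is then at most
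\[
H(-c_0\Psi+C_0\chi\Psi+C_0)+3\bar r\Psi\le(HC_0+C_0h\chi)Y.
\]
Consequently
\[
Y(t)\exp\Bigl(\frac{c_0h}{\mu}D_1(u,t)-C_0hX(u,t)-HC_0(t-u)\Bigr)
\]
is a supermartingale. Write $D_1=D_1(u,u+h)$ and $X=X(u,u+h)$. By Jensen's inequality, for $0<\alpha\le1$,
\begin{equation}\label{eq:super}
\E\bigl[e^{\alpha h(c_0D_1/\mu-C_0X)}\mid\cG_u\bigr]\le e^{Ch}.
\end{equation}

Cover $[u,u+h]$ by $\lceil h/\ell_*\rceil$ blocks of length $\ell_*$, and let $X_l\le\ell_*$ be the integral of $\chi$ over block $l$. For $l\ge2$, Lemma~\ref{lem:reg} bounds the mean of $X_l$ by $\ell_*e^{-c_*h}$, given $\cG$ at the start of block $l-1$. Fix $\alpha$ with $2\alpha C_0\ell_*\le c_*$. By convexity,
\[
e^{2\alpha C_0hX_l}\le1+e^{c_*h}X_l/\ell_* .
\]
Thus~\eqref{eq:blocks} applies with $a_1=e^{c_*h}$ and $a_2=2$, and gives $\E[e^{\alpha C_0hX}\mid\cG_u]\le e^{Ch}$. Combining this with~\eqref{eq:super} by the Cauchy--Schwarz inequality proves the lemma with $c=\alpha c_0/(2\mu)$.
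\end{IEEEproof}

\subsection{Induction on the Number of Vacant Slots}

We can now prove Proposition~\ref{prop:upper}.

\begin{IEEEproof}
We claim that for each $i=1,\dots,b$ there are constants $0<c\le C$ such that, for all large $h$ and all $u\ge0$,
\begin{equation}\label{eq:ind}
\E\bigl[e^{chD_i(u,u+T)}\mid\cG_u\bigr]\le e^{Ch},\qquad T=he^{\Lambda_i(ch)}.
\end{equation}
For $i=1$ this is Lemma~\ref{lem:base}. Assume~\eqref{eq:ind} for some $i<b$, and keep its constants fixed. Put
\[
m=b-i,\quad L=\Lambda_i(ch),\quad x=\max\{2C/c,\ q(L/3)\}.
\]
By Markov's inequality,
\begin{equation}\label{eq:drain}
\Pb\{D_i(u,u+T)\ge x\mid\cG_u\}\le e^{-chx/2}.
\end{equation}
There is also a constant $c_1>0$ with
\begin{equation}\label{eq:many}
e^L\bar F(x)\ge c_1x^2 .
\end{equation}
This is clear if $x=2C/c$. Otherwise $\bar F(x)=e^{-L/3}$, and $\bar F(x)\le1/x$ gives $x\le e^{L/3}$, so that $e^L\bar F(x)\ge x^2$.

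\emph{A reserve is built in the first half of $[u,u+T]$.} Suppose that $D_i(u,u+T)<x$ and that nevertheless $N(t)<m$ at some $t\in[u+T/2,u+T]$. Then $y_m(t)+D_i(u,t)<x$. By Lemma~\ref{lem:store}, $y_m<x$ throughout $[u,u+T/2]$, and fewer than $m$ jobs larger than $x$ are admitted in $(u,u+T/2]$.

During this first half, the server does at least $\mu T/2-x$ units of work while $N>m$. At such times the job in service has remaining size at most $y_m<x$, so each job absorbs at most $x$ of this work. At most $b$ of these jobs were present at time $u$. The number of admissions is therefore at least $\mu T/(2x)-1-b$. Since $T/x\ge c_1hx$ by~\eqref{eq:many}, this is at least $\nu=\lceil\mu T/(4x)\rceil$ for large $h$.

Thus fewer than $b$ of the first $\nu$ jobs admitted after $u$ are larger than $x$. Given $\cG_u$, the number of such jobs is binomial, with mean $\nu\bar F(x)\ge\mu c_1hx/4$ by~\eqref{eq:many}. The Chernoff bound and~\eqref{eq:drain} give a constant $c_2>0$ such that, for large $h$,
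\begin{equation}\label{eq:fail}
\Pb\{D_{i+1}(u+T/2,u+T)>0\mid\cG_u\}\le e^{-c_2hx}.
\end{equation}

\emph{The horizon can be extended.} Let $\alpha=\min\{1/4,c_2/(4C)\}$. Since $D_{i+1}\le D_i$ and $x\ge1$, H\"older's inequality with~\eqref{eq:ind} and~\eqref{eq:fail} yields
\begin{multline*}
\E\bigl[e^{\alpha chD_{i+1}(u+T/2,u+T)}\mid\cG_u\bigr]\\
\le1+e^{\alpha Ch-(1-\alpha)c_2hx}\le1+e^{-c_2hx/2}.
\end{multline*}
Apply~\eqref{eq:blocks} to $\lceil2e^{c_2hx/2}\rceil$ consecutive blocks of length $T/2\ge h/2$, starting at $u$. Take $Z_l$ to be $\alpha ch/2$ times the increment of $D_{i+1}$ over block $l$, with $a_1=e^{Ch}$ and $a_2=1+e^{-c_2hx/2}$. For $T'=he^{c_2hx/2}$ we obtain
\[
\E\bigl[e^{(\alpha c/2)hD_{i+1}(u,u+T')}\mid\cG_u\bigr]\le e^{Ch+3}.
\]
Let $c'=\min\{\alpha c/2,c_2/2\}$. Since $c'\le c/3$, \eqref{eq:scale} gives $\Lambda_i(c'h)\le L/3$, and so
\[
\Lambda_{i+1}(c'h)\le c'h\,q(L/3)\le c_2hx/2 .
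\]
This proves~\eqref{eq:ind} for $i+1$, with constants $c'$ and $C+3$.

Finally take $i=b$, for which $D_b/\mu$ is the idle time. By~\eqref{eq:ind} and Jensen's inequality, the expected idle time in every interval of length $T=he^{\Lambda_b(ch)}$ is at most $C/(c\mu)$. For large $h$, therefore,
\[
\pi_s^{\text{PAS-SRPT}}\le\frac{C}{c\mu h}\,e^{-\Lambda_b(ch)}\le e^{-\Lambda_b(ch)} .
\]
\end{IEEEproof}

\end{document}
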